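# Entropy Partial Transport with Tree Metrics: An Elementary Proof of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality is a basic tool for computing optimal transport (OT) and its variants for measures of unequal mass. For one such variant, *entropy partial transport* (EPT) on a tree, Le and Nguyen obtained a dual formula as their main theoretical result. Their proof passes to a balanced problem on a larger space, invokes Kantorovich duality with a dual maximizer, and modifies that maximizer in a case analysis. In this work, we prove the formula directly. A monotone iteration produces two functions, from which we write down a transport plan and an admissible dual pair. Two applications of the inequality $t\le e^t$ show that their values are close. The proof uses no duality, separation or minimax theorem, no compactness of measures or functions, and no existence theorem for optimizers. It covers all continuous costs of the original statement, all finite measures, and all nonnegative Borel weights, integrable or not.

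## 1 Introduction

Optimal transport (OT) compares two measures through the cheapest way of moving one onto the other [17], which requires their masses to agree. Several models lift this requirement. Caffarelli and McCann [2] and Figalli [6] studied *partial transport*, in which only part of the mass moves. Liero, Mielke and Savaré [13] penalized the marginals by convex entropies, and the *generalized Wasserstein distance* of Piccoli and Rossi [15] uses a total variation penalty.

Le and Nguyen [10] introduced *entropy partial transport* (EPT) on a tree, where the price of leaving mass behind depends on its location. Their main theorem is a dual formula [10, Theorem 3.4], on which their closed-form regularization and their kernels rest. They deduce it from Kantorovich duality on the tree with one point added, and Le, Nguyen and Fukumizu [11] follow the same route on graphs. The absence of a duality gap is thus imported, and the remaining work consists of translating between two problems.

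In this work, we show that the partial problem is easy to treat on its own. We use the Sinkhorn iteration capped by the weights, which is known as a numerical method [1, 3]. If it is started at the cap, its first step can only go down, so the whole iteration is monotone. This device goes back to Fortet [7, 12]. Our contribution has three parts:

- We obtain an exactly feasible plan and an exactly feasible dual pair from this iteration, and bound the gap between them explicitly.
- We deduce the dual formula of [10] at full strength. The only tools are Fubini's theorem, bounded and monotone convergence, and the uniform continuity of the cost.
- We read off the dual formula for the tree distance from the same dual pairs.

Section 4 compares the argument with earlier proofs and credits its ingredients.

## 2 Preliminaries

Let $\mathcal T$ be a finite tree, including the points on its edges, with the path-length metric $d_{\mathcal T}$. We only use that $(\mathcal T,d_{\mathcal T})$ is a compact metric space. We write $a\wedge a':=\min\{a,a'\}$. All functions are Borel, and relations between functions hold at every point.

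Fix finite nonnegative Borel measures $\mu,\nu$ on $\mathcal T$. Let $\Pi_\le(\mu,\nu)$ be the set of nonnegative Borel measures $\gamma$ on $\mathcal T\times\mathcal T$ whose marginals satisfy $\gamma_1\le\mu$ and $\gamma_2\le\nu$.

Fix also constants $b,\lambda\ge0$, weights $w_1,w_2:\mathcal T\to[0,\infty)$, and a continuous cost $c:\mathcal T\times\mathcal T\to\mathbb R$ with $c(x,x)=0$. Put
$$
h(x,y):=b\,[c(x,y)-\lambda],\qquad H:=\max|h|.
$$
By uniform continuity, for each $\delta>0$ we can cover $\mathcal T$ by finitely many nonempty sets $A_1,\dots,A_{N(\delta)}$ such that
$$
|h(x,y)-h(x',y)|\le\delta\qquad\text{whenever } x,x'\in A_j,\ y\in\mathcal T. \tag{1}
$$

## 3 Entropy Partial Transport (EPT) and Its Duality Gap

The EPT problem of [10] is $\mathrm{ET}_{c,\lambda}(\mu,\nu):=\inf_{\gamma\in\Pi_\le(\mu,\nu)}\mathcal C_\lambda(\gamma)$, where
$$
\mathcal C_\lambda(\gamma):=\int w_1\,d(\mu-\gamma_1)+\int w_2\,d(\nu-\gamma_2)+\int h\,d\gamma\ \in(-\infty,\infty].
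$$
For real-valued $u\in L^1(\mu)$ and $v\in L^1(\nu)$, set $D(u,v):=\int u\,d\mu+\int v\,d\nu$. The dual constraint set $\mathbb K$ consists of all such pairs with
$$
u\le w_1,\qquad \ell\le v\le w_2,\qquad u(x)+v(y)\le h(x,y),
$$
where
$$
\ell(y):=\inf_{x\in\mathcal T}[h(x,y)-w_1(x)]=-b\lambda+\inf_{x\in\mathcal T}[b\,c(x,y)-w_1(x)].
$$
For any $\gamma\in\Pi_\le(\mu,\nu)$ and any integrable pair $(u,v)$, regrouping terms gives
$$
\begin{aligned}
\mathcal C_\lambda(\gamma)-D(u,v)={}&\int(w_1-u)\,d(\mu-\gamma_1)+\int(w_2-v)\,d(\nu-\gamma_2)\\
&+\int[h(x,y)-u(x)-v(y)]\,d\gamma .
\end{aligned} \tag{2}
$$
This gap is nonnegative when $(u,v)\in\mathbb K$, and our task is to make it small. The usual $c$-transform, capped by $w_2$, supplies elements of $\mathbb K$.

**Lemma 3.1 (Admissible pairs).** *Let $u\le w_1$ be bounded, and define*
$$
u^*(y):=w_2(y)\wedge\inf_{x\in\mathcal T}[h(x,y)-u(x)].
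$$
*Then $u^*$ is bounded and $(u,u^*)\in\mathbb K$.*

See §A.1 of the Supplementary for the proof.

To choose $u$, we replace the infimum by a soft minimum. Assume $\mu,\nu\ne0$ and fix $\varepsilon>0$. For bounded $u,v$, let
$$
\begin{aligned}
\Phi_1v(x)&:=-\varepsilon\log\int e^{[v(y)-h(x,y)]/\varepsilon}\,\nu(dy),\\
\Phi_2u(y)&:=-\varepsilon\log\int e^{[u(x)-h(x,y)]/\varepsilon}\,\mu(dx).
\end{aligned}
$$
Each $\Phi_i$ reverses order and sends bounded functions to bounded continuous functions.

**Lemma 3.2 (Capped fixed point).** *There are bounded functions $u,v$ such that*
$$
u=w_1\wedge\Phi_1v,\qquad v=w_2\wedge\Phi_2u. \tag{3}
$$

See §A.2 for the proof.

A solution of (3) defines a plan that leaves mass behind only where a cap is reached. For this plan, the first two terms in (2) vanish.

**Proposition 3.3 (Explicit duality gap).** *Let $(u,v)$ be a bounded solution of (3), and let*
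$$
\gamma(dx,dy):=e^{[u(x)+v(y)-h(x,y)]/\varepsilon}\,\mu(dx)\,\nu(dy).
$$
*Then $\gamma\in\Pi_\le(\mu,\nu)$, and for every $\delta>0$,*
$$
\mathcal C_\lambda(\gamma)-D(u,u^*)\le\varepsilon\,\big[\mu(\mathcal T)\nu(\mathcal T)+N(\delta)\big]+2\delta\,\nu(\mathcal T). \tag{4}
$$

See §A.3 for the proof.

### 3.1 Dual Formulations

The right side of (4) can be made arbitrarily small. This yields the main theorem of Le and Nguyen.

**Theorem 3.4 (Duality for a general cost; [10, Theorem 3.4]).** *For all data as in Section 2,*
$$
\mathrm{ET}_{c,\lambda}(\mu,\nu)=\sup_{(u,v)\in\mathbb K}\Big[\int_{\mathcal T}u\,d\mu+\int_{\mathcal T}v\,d\nu\Big].
$$
*The supremum may be restricted to the pairs $(u,u^*)$ with $u\le w_1$ bounded.*

See §A.4 for the proof.

The form used for computation in [10] follows quickly.

**Corollary 3.5 (Duality for the tree distance; [10, Corollary 3.5]).** *Suppose that $c=d_{\mathcal T}$ and that $w_1,w_2$ are $b$-Lipschitz. Let $\mathbb L$ be the set of $b$-Lipschitz functions $f$ with $-w_2-\frac{b\lambda}2\le f\le w_1+\frac{b\lambda}2$. Then*
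$$
\mathrm{ET}_{c,\lambda}(\mu,\nu)=\sup_{f\in\mathbb L}\int_{\mathcal T}f\,d(\mu-\nu)-\frac{b\lambda}2\big[\mu(\mathcal T)+\nu(\mathcal T)\big].
$$

See §A.5 for the proof.

**Remark 3.6.** If the weights are continuous, so are the pairs constructed in §A.4. Theorem 3.4 then also holds with $\mathbb K$ restricted to continuous functions. Moreover, the proofs apply to any compact metric space, so they include the finite graphs of [11].

## 4 Discussion and Related Work

**Proofs through balanced OT.** The proof in [10], like its adaptation in [11], has four stages:

1. It builds a bijection between partial plans and complete plans on an extended space, following [2].
2. It identifies the two optimal values.
3. It invokes Kantorovich duality and takes a dual maximizer.
4. It normalizes and truncates that maximizer, with two cases according to its value at the added point.

A complete proof along these lines must also prove stage 3. Short proofs of Kantorovich duality exist: Edwards [5] uses the Hahn–Banach theorem and properties of Radon measures, and Savaré and Sodini [16] use the Fenchel–Moreau theorem. Both treat lower semicontinuous costs. The extended cost contains $w_1$ and $w_2$, so Borel weights call for a further approximation or for a theorem such as Kellerer's [9].

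Our proof needs none of the four stages. It shares with [10] only the capped transform of Lemma 3.1. Discontinuous weights need no extra argument, and unbounded weights need one paragraph.

**Proofs through convex analysis.** Dual formulas for related unbalanced problems are proved in [4, 13, 15] using general convex duality or minimax principles. Here the plan and the dual pair are constructed, and their values are compared by hand.

**Origin of the ingredients.** The updates in (3) are an instance of the scaling algorithms of Chizat et al. [3]. For bounded measurable weights they appear in Bai [1, Eqs. (53) and (55)], who derives them from the Fenchel–Rockafellar dual of the regularized problem. We use them in the opposite direction, to prove duality for the unregularized problem.

Forcing monotonicity by a cap is Fortet's method for the Schrödinger system [7], as presented by Léonard [12]. There the cap is artificial, and much of the work goes into excluding a degenerate limit and removing the cap. In EPT both caps belong to the problem, and for bounded weights that work disappears. Related iterations for finite matching markets are used by Galichon, Kominers and Weber [8]. Bounding a supremum by a finite sum of kernels, as in §A.3, resembles [12, Hypothesis 1.7(b)].

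Nutz and Wiesel [14] observed that vanishing entropic regularization reproves balanced Kantorovich duality. They start from the existence theory for Schrödinger potentials and extract a convergent subsequence, which also gives a dual maximizer. Theorem 3.4 asserts only the equality of values, and estimate (4) gives this without any convergence of potentials as $\varepsilon\to0$.

Thus the theorem and the iteration are known. What we add is their connection through estimate (4), which gives a short self-contained proof for arbitrary Borel weights.

## 5 Conclusion

We have derived the dual formula for EPT from one monotone iteration and one elementary estimate. The upper bounds $u\le w_1$ and $v\le w_2$, which must be recovered afterwards in a reduction to balanced OT, are what make the iteration converge. The argument holds on every compact metric space and provides a primal–dual pair with an explicit gap.

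---

# Supplementary

## A Detailed Proofs

This section proves every statement of Section 3. It uses no result from the references.

### A.1 Proof for Lemma 3.1

The function $m(y):=\inf_x[h(x,y)-u(x)]$ is bounded, and it is continuous because $h$ is uniformly continuous. Hence $u^*=w_2\wedge m$ is bounded and Borel. By definition, $u^*\le w_2$ and $u(x)+u^*(y)\le h(x,y)$.

Since $u\le w_1$, we have $\ell\le m$. Taking $x=y$ in the definition of $\ell$ gives $\ell(y)\le-b\lambda-w_1(y)\le0\le w_2(y)$. Thus $\ell\le u^*$. ∎

### A.2 Proof for Lemma 3.2

*Bounded weights.* Define
$$
v_0:=w_2,\qquad u_n:=w_1\wedge\Phi_1v_n,\qquad v_{n+1}:=w_2\wedge\Phi_2u_n .
$$
We have $v_1\le v_0$, and each $\Phi_i$ reverses order. By induction, $(v_n)$ is nonincreasing and $(u_n)$ is nondecreasing. Both sequences are uniformly bounded, since
$$
u_0\le u_n\le w_1,\qquad w_2\wedge\Phi_2w_1\le v_n\le w_2 .
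$$
By bounded convergence, their pointwise limits satisfy (3).

*Arbitrary weights.* For each integer $R\ge1$, let $(u^R,v^R)$ be a bounded solution of (3) for the weights $w_1\wedge R$ and $w_2\wedge R$. We show that the truncation is inactive for large $R$.

Since $u^R\le w_1\wedge R$, the functions $e^{(u^R-R)/\varepsilon}$ are at most $1$ and tend to $0$ pointwise. By bounded convergence,
$$
t_R:=-H-\varepsilon\log\int e^{(u^R-R)/\varepsilon}\,d\mu\ \longrightarrow\ +\infty .
$$
The definition of $\Phi_2$ gives $\Phi_2u^R\ge t_R-R$. As $w_2\wedge R\ge0$, we get $v^R\ge(R\wedge t_R)-R$. Therefore
$$
\Phi_1v^R\le R-(R\wedge t_R)+H-\varepsilon\log\nu(\mathcal T)<R
$$
for all large $R$. By symmetry, also $\Phi_2u^R<R$ for all large $R$. For such $R$, the pair $(u^R,v^R)$ solves (3) with the original weights. ∎

### A.3 Proof for Proposition 3.3

Write $s(x,y):=u(x)+v(y)-h(x,y)$. We use twice that $t\le\varepsilon e^{t/\varepsilon}$ for every real $t$.

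*The plan.* By Fubini's theorem, $\gamma_1=f_1\mu$ with
$$
f_1(x):=\int e^{s(x,y)/\varepsilon}\,\nu(dy)=e^{[u(x)-\Phi_1v(x)]/\varepsilon}.
$$
By (3), $f_1\le1$ everywhere, and $f_1=1$ wherever $u<w_1$. The same holds for the second marginal, with $v$ and $w_2$. Hence $\gamma\in\Pi_\le(\mu,\nu)$, and the first two terms on the right of (2) vanish. Since $-s\le\varepsilon e^{-s/\varepsilon}$,
$$
\mathcal C_\lambda(\gamma)-D(u,v)=\iint(-s)\,e^{s/\varepsilon}\,d\mu\,d\nu\le\varepsilon\,\mu(\mathcal T)\nu(\mathcal T). \tag{5}
$$

*The dual pair.* In each set $A_j$ of (1), choose $x_j$ with $u(x_j)\ge\sup_{A_j}u-\delta$. For $x\in A_j$ and $y\in\mathcal T$,
$$
s(x,y)\le2\delta+s(x_j,y)\le2\delta+\varepsilon e^{s(x_j,y)/\varepsilon}.
$$
Since $v\le w_2$, it follows that
$$
v(y)-u^*(y)=\max\Big\{v(y)-w_2(y),\ \sup_xs(x,y)\Big\}\le2\delta+\varepsilon\sum_{j=1}^{N(\delta)}e^{s(x_j,y)/\varepsilon}.
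$$
Integrating against $\nu$ and using $f_1(x_j)\le1$, we obtain
$$
D(u,v)-D(u,u^*)\le2\delta\,\nu(\mathcal T)+\varepsilon N(\delta). \tag{6}
$$
Adding (5) and (6) gives (4). ∎

### A.4 Proof for Theorem 3.4

Let $J$ be the supremum of $D(u,u^*)$ over all bounded $u\le w_1$. By Lemma 3.1 and (2),
$$
J\le\sup_{\mathbb K}D\le\mathrm{ET}_{c,\lambda}(\mu,\nu).
$$
It remains to show that $\mathrm{ET}_{c,\lambda}(\mu,\nu)\le J$.

If $\mu,\nu\ne0$, then Lemma 3.2 and Proposition 3.3 give
$$
\mathrm{ET}_{c,\lambda}(\mu,\nu)\le J+\varepsilon\big[\mu(\mathcal T)\nu(\mathcal T)+N(\delta)\big]+2\delta\,\nu(\mathcal T)
$$
for all $\varepsilon,\delta>0$. Let $\varepsilon\to0$, and then $\delta\to0$.

If one of the measures is zero, the only plan is $\gamma=0$, so $\mathrm{ET}_{c,\lambda}(\mu,\nu)=\int w_1\,d\mu+\int w_2\,d\nu$. Let $R>0$. When $\nu=0$, take $u=w_1\wedge R$. When $\mu=0$, take $u\equiv-R-H$, so that $u^*\ge w_2\wedge R$. In both cases,
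$$
J\ge\int(w_1\wedge R)\,d\mu+\int(w_2\wedge R)\,d\nu ,
$$
and monotone convergence as $R\to\infty$ completes the proof. ∎

### A.5 Proof for Corollary 3.5

Since $w_1$ is $b$-Lipschitz, $\ell=-b\lambda-w_1$. Thus for each $f\in\mathbb L$, the pair $\big(f-\frac{b\lambda}2,\,-f-\frac{b\lambda}2\big)$ belongs to $\mathbb K$. Its value under $D$ is
$$
\int f\,d(\mu-\nu)-\frac{b\lambda}2\big[\mu(\mathcal T)+\nu(\mathcal T)\big]. \tag{7}
$$

Conversely, let $u\le w_1$ be bounded. The function $u^*$ is $b$-Lipschitz, being a finite-valued infimum of $b$-Lipschitz functions. By Lemma 3.1, $-b\lambda-w_1\le u^*\le w_2$. Hence $f:=-u^*-\frac{b\lambda}2$ belongs to $\mathbb L$. The inequality $u(x)+u^*(x)\le h(x,x)=-b\lambda$ gives $u\le f-\frac{b\lambda}2$, so $D(u,u^*)$ is at most (7). The claim now follows from Theorem 3.4. ∎
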